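\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\border}{\texttt{\#}}
\newcommand{\dollar}{\texttt{\$}}
\newcommand{\ca}{\textsf{CA}}
\newcommand{\oca}{\textsf{OCA}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\pref}{\mathrm{pref}}
\newcommand{\suff}{\mathrm{suff}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\newenvironment{problem}[1]
  {\begin{quote}\noindent\textbf{\itshape#1}\par\medskip\itshape}
  {\end{quote}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Completion and Inductive Inference of\\ One-Dimensional Reversible Cellular Automata}
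\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which partial transition tables are parts of reversible
one-dimensional cellular automata. Finitely many states may be added and the
radius of the inverse is not prescribed, but the neighborhood and all given
transitions must be kept. For two-way automata, a reversible completion exists
if and only if the de Bruijn graph of the table has neither two equally labeled
paths with the same ends nor two equally labeled closed paths. This holds both
on bounded arrays and on the infinite line. The first condition alone
characterizes the tables with a completion that is bijective on bounded arrays,
or surjective on the line. A separate criterion is given for one-way automata on
bounded arrays.

As a consequence, it is decidable whether a finite set of intervals $(w,w',i)$,
each stating that $w$ evolves into $w'$ in $i$ steps, is compatible with some
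reversible cellular automaton. For unary distances the problem is
$\PP$-complete. Nevertheless, the smallest compatible reversible two-way
automaton can have superpolynomially many states.
\end{abstract}

\section{Introduction}

A cellular automaton can be designed, or it can be inferred from observations of
the system it is meant to describe. If the observations are not consecutive, the
missing configurations have to be found together with the rule. Search methods
for this task over a fixed state set appear in~\cite{bolt,elser}. Kutrib,
McQuillan, Raucci, and Wendlandt~\cite{kmrw} studied it as a decision problem in
which the unobserved configurations may use new states. Their data are
\emph{intervals} $(w,w',i)$, which require that $w$ becomes $w'$ after exactly
$i$ steps. For unary distances, they proved that the existence of a compatible
two-way ($\ca$) or one-way ($\oca$) cellular automaton is $\PP$-complete, also
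when some transitions are prescribed. Their algorithm produces the transitions
that the data use. All others can be filled in arbitrarily.

This last step fails when the system is known to be reversible, as is usual in
models of microscopic physics~\cite{toffoli}. Reversibility is a rigid property
of the whole table. For instance, all states have to occur equally often as
values on triples of states~\cite{hedlund}. New states do not obviously help,
since they create new neighborhoods that have to be filled in as well. The
standard ways of guaranteeing reversibility, such as second-order rules or
partitioned cells~\cite{morita,toffoli}, change the configurations or restrict
the rule. Here, the observations must be reproduced letter for letter and on
time. As neither the number of states nor the radius of the inverse is bounded
in advance, it is not even evident that the existence of a reversible
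explanation is decidable.

Our main result is that the evident obstructions are the only ones. The
transitions of a partial rule are the edges of a labeled de Bruijn graph. Two
equally labeled paths that have the same ends, or that are both closed, exclude
reversibility. We prove that in their absence the rule extends to a reversible
$\ca$ \emph{with the same neighborhood} over a larger finite state set
(Theorem~\ref{thm:ca}). If only the first obstruction is absent, it extends to a
$\ca$ that is bijective on arrays of every length. On the infinite line, the same
two criteria characterize the fragments of reversible and of surjective cellular
automata, for every contiguous neighborhood (Theorem~\ref{thm:line}). One
consequence is that a reversible rule of radius $r$ can be carried out in exactly
$r$ steps by a reversible nearest-neighbor rule with auxiliary states, however
large the radius of its inverse is.

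We then return to inference. For unary distances, the existence of a compatible
reversible or bijective $\ca$ or $\oca$ is $\PP$-complete
(Theorem~\ref{thm:inference}). In contrast to~\cite{kmrw}, deciding and
constructing now come apart: the smallest compatible reversible $\ca$ may be too
large to be written down in polynomial time (Theorem~\ref{thm:size}).

For \emph{total} rules on the line, injectivity and surjectivity are decidable by
Amoroso and Patt~\cite{amoroso}, and the two graph criteria are classical, see
Sutner~\cite{sutner}. The closest work on \emph{partial} objects concerns codes
and finite automata. Ehrenfeucht and Rozenberg~\cite{er} completed regular codes,
and Montalbano~\cite{montalbano} studied the completion of deterministic local
automata. B\'eal, Lombardy, and Perrin~\cite{blp} used Nasu's masking
lemma~\cite{nasu} to embed every irreducible local automaton in a complete one.
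In our terms, their theorem gives every sequence of outputs a preimage, but the
preimages are paths in some graph. For a cellular automaton they must be
arbitrary sequences of cell states, with the given states and neighborhood
unchanged. We obtain this by forcing the adjacency matrix of the completed graph
to have rank one. The two constructions that do so, Lemma~\ref{lem:transfer} and
Proposition~\ref{prop:unamb}, are the new ingredients. The results may be seen as
analogues of Evans' theorem that every finite partial Latin square is part of a
finite Latin square~\cite{evans}.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{kmrw}, without input symbols and accepting states. Let
$Q$ be a finite nonempty set of states, let $\border\notin Q$ be the boundary
symbol, and put $Q_\border=Q\cup\{\border\}$. A $\ca$ is given by a total
function $\delta\colon Q_\border\times Q\times Q_\border\to Q$. Its global
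function $\Delta$ maps a configuration $x_1\cdots x_n\in Q^+$ to $y_1\cdots y_n$,
where $y_t=\delta(x_{t-1},x_t,x_{t+1})$. Positions outside a word always hold
$\border$. An $\oca$ is given by $\delta\colon Q\times Q_\border\to Q$, and
$y_t=\delta(x_t,x_{t+1})$.

A $\ca$ or $\oca$ is \emph{bijective} if $\Delta$ permutes $Q^n$ for every
$n\geq1$. It is \emph{reversible} if, for some $r$, the state $x_t$ is a fixed
function of $y_{t-r}\cdots y_{t+r}$, the same for all $n$ and $t$. We call $r$ an
\emph{inverse radius}. A reversible automaton is injective on each $Q^n$ and
hence bijective. The converse fails for $\delta(x,z)=x+z\bmod 2$, with $\border$
read as $0$.

A \emph{partial rule} over $Q$ is a partial function $\delta$ of one of the two
types above. A \emph{completion} of it is an automaton of the same type with a
finite state set $Q'\supseteq Q$ and a total transition function
$\delta'\supseteq\delta$.

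A \emph{state interval} is a triple $(w,w',i)$ of two nonempty words of equal
length and a \emph{distance} $i\geq1$, written in unary. An automaton is
\emph{compatible} with a finite set $\rho$ of intervals if $\Delta^i(w)=w'$ for
all $(w,w',i)\in\rho$.

A \emph{graph} $H$ has a finite nonempty vertex set $X$, a finite nonempty label
set $C$, and for each $c\in C$ a nonnegative integer $X\times X$ matrix $H_c$,
whose entries count the edges labeled $c$. For $w=c_1\cdots c_\ell$, the matrix
$H_w=H_{c_1}\cdots H_{c_\ell}$ counts the paths labeled $w$. The empty word gives
the identity matrix $I$. We write $\overline H=\sum_cH_c$, and compare matrices
entrywise. The graph is \emph{simple} if no entry of $\overline H$ exceeds one,
and \emph{essential} if $\overline H$ has no zero row and no zero column. It is
\emph{contained} in a graph $K$ if, up to renaming vertices, its vertices, labels,
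and edges are among those of $K$.

A \emph{diamond} is a pair of different paths with the same first vertex, last
vertex, and label. \emph{Twin cycles} are two different closed paths of positive
length with the same label. Here, closed paths with different first vertices are
different. A graph is \emph{unambiguous} if it has no diamond, that is, if all
$H_w$ are $0$-$1$ matrices. It is \emph{local} if it has no twin cycles either.

\begin{property}\label{prop:middle}
In a local graph with $n$ vertices, two equally labeled paths of length $2n^2$
have the same middle vertex.
\end{property}

Indeed, two such paths that differ in the middle cannot meet both before and
after it. So they differ at $n^2+1$ consecutive positions. Some pair of vertices
repeats there, which yields twin cycles.

The \emph{de Bruijn graph} $\Gamma_\delta$ of a two-way partial rule has the
vertex set $Q_\border^2\setminus\{(\border,\border)\}$ and the label set
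$Q\cup\{\dollar\}$, where $\dollar$ is new. Its edges are
\[
(x,y)\xrightarrow{\delta(x,y,z)}(y,z)\ \text{ if $\delta(x,y,z)$ is defined},
\qquad
(x,\border)\xrightarrow{\dollar}(\border,z)\ \text{ for all }x,z\in Q.
\]
This graph is simple. A path $(x_0,x_1),(x_1,x_2),\dots,(x_\ell,x_{\ell+1})$
\emph{spells} the word $x_0\cdots x_{\ell+1}$. Its $t$-th label is $\dollar$
exactly if $x_t=\border$. Hence the two words spelled by a diamond or by twin
cycles have $\border$ at the same positions.

\section{Completion Problems}\label{sec:completion}

We first consider the case in which there are transitions but no intervals.

\begin{problem}{Reversible (resp.\ Bijective) Completion Problem.}
Given a partial rule, does it have a reversible (resp.\ bijective) completion?
\end{problem}

The plan is to embed $\Gamma_\delta$ in a graph of a special kind, and then to
turn that graph back into a transition table.

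\subsection{Saturated Graphs}

We call a graph $K$ with label set $A$ \emph{saturated} if
\begin{itemize}
\item[(S1)] $\overline K$ has rank one and all its entries are positive, and
\item[(S2)] there are a row $v$ and a column $u$ of nonnegative integers such that
$vK_wu=1$ for all $w\in A^*$.
\end{itemize}
It has \emph{delay} $k$ if, in addition, $K_w$ has rank one for all $w\in A^k$.
These notions are invariant under reversing all edges. The graph with one vertex
and one loop for each label is saturated with delay $0$.

Two graphs with label set $C$ are \emph{adjacent} if there are rectangular
nonnegative integer matrices $D$ and $E_c$, $c\in C$, such that one graph has the
matrices $DE_c$ and the other has the matrices $E_cD$. This is a labeled form of
the elementary equivalence of symbolic dynamics~\cite{lm}. The block matrices in
the next proof are those behind the masking lemma~\cite{nasu,blp}. On their own,
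they do not preserve (S1). The additional labels $(a,c)$ repair this.

\begin{lemma}\label{lem:transfer}
Let $H$ and $H'$ be adjacent graphs with label set $C$, and let $H$ be essential.
If $H'$ is contained in a saturated graph with $\ell$ labels and delay $k$, then
$H$ is contained in a saturated graph with $(|C|+1)\ell$ labels and delay $k+1$.
\end{lemma}

\begin{proof}
Reversing all edges if necessary, we may assume $H_c=DE_c$ and $H'_c=E_cD$. Let
$X$ be the vertex set of $H$. Let $K$ be the given saturated graph, with vertex
set $Y$, label set $A\supseteq C$, and vectors $v,u$. We pad $D$ with zero columns
and the $E_c$ with zero rows, so that they become $X\times Y$ and $Y\times X$
matrices. Then $DE_c=H_c$ and $E_cD\leq K_c$. Put
\[
N=\sum_{a\in A}K_a,\qquad P=\sum_{c\in C}K_c,\qquad E=\sum_{c\in C}E_c .
\]
We have $ED\leq P$. Since $DE=\overline H$ and $H$ is essential, $D$ has no zero
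row and $E$ has no zero column.

The new label set is the disjoint union $Z=A\cup(A\times C)$. Define
$K_{(a,c)}=K_aK_c$, so that $\sum_{z\in Z}K_z=N(I+P)$. By (S1) we have $N\geq I$,
and therefore
\[
0\leq NE-E\leq NE=\sum_{(a,c)\in A\times C}K_aE_c .
\]
Entry by entry, we can thus choose integer matrices $0\leq E_{(a,c)}\leq K_aE_c$
whose sum is $NE-E$. Let $E_a=0$ for $a\in A\setminus C$. Then
\[
E_zD\leq K_z\quad\text{for all }z\in Z,\qquad\text{and}\qquad\sum_{z\in Z}E_z=NE .
\]
On the disjoint union of $Y$ and $X$, define a graph $L$ by
\[
L_z=ST_z,\qquad\text{where}\qquad
S=\begin{pmatrix}I\\D\end{pmatrix},\qquad
T_z=\begin{pmatrix}K_z-E_zD&E_z\end{pmatrix}.
\]
All these matrices are nonnegative. For $c\in C$, the lower right block of $L_c$
is $DE_c$. So $L$ contains $H$.

Summing over the labels gives
\[
\overline L=S\,N\,\begin{pmatrix}I+P-ED&E\end{pmatrix}.
\]
The left factor has no zero row, the right factor has no zero column, and both
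are nonnegative. As $N$ is positive of rank one, so is $\overline L$. This is (S1).

Next, $T_zS=K_z$ implies $L_wS=SK_w$ for $w\in Z^*$. Each such $K_w$ is a product
of at least $|w|$ original matrices of $K$. Hence $(v\ \ 0)\,L_w\,(Su)=vK_wu=1$,
which is (S2). Finally, if $|w|=k$ and $z\in Z$, then $L_{wz}=SK_wT_z$ has rank at
most one, and it is nonzero by (S2).
\end{proof}

\begin{proposition}\label{prop:local}
Every local graph with $n$ vertices and $m$ labels is contained in a saturated
graph with delay $4n^2$ and at most $(m+n+1)^{4n^2+1}$ labels.
\end{proposition}

\begin{proof}
Add to every vertex a loop with a new label of its own. Equally labeled paths use
the same new loops at the same positions, and deleting these loops from a diamond
or from twin cycles leaves a diamond or twin cycles. So the resulting graph $H$ is
local. It is also essential.

We use the standard splitting of vertices by past and future labels. Let
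$\In_i(p)$ and $\Out_j(p)$ be the sets of labels of the paths of length $i$ into
$p$ and of length $j$ out of $p$. Let $\pref_j$ and $\suff_i$ denote the prefix of
length $j$ and the suffix of length $i$. The graph $H^{i,j}$ has the vertices
$(s,p,t)$ with $s\in\In_i(p)$ and $t\in\Out_j(p)$. For every edge
$p\xrightarrow{c}q$ of $H$, every $s\in\In_i(p)$, and every $t\in\Out_j(q)$, it has
the edge
\begin{equation}\label{eq:edge}
(s,p,\pref_j(ct))\xrightarrow{c}(\suff_i(sc),q,t).
\end{equation}
All $H^{i,j}_c$ are $0$-$1$ matrices, and $H^{0,0}=H$. Each $H^{i,j}$ is essential,
since paths of $H$ can be prolonged in both directions.

The graphs $H^{i,j}$ and $H^{i,j+1}$ are adjacent. To see this, let $D$ have a one
in row $(s,p,\pref_j(t'))$ and column $(s,p,t')$ for each vertex $(s,p,t')$ of
$H^{i,j+1}$. Let $E_c$ have a one in row $(s,p,ct)$ and column $(\suff_i(sc),q,t)$
for each edge~\eqref{eq:edge}. All other entries are zero. Then $DE_c=H_c^{i,j}$ and
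$E_cD=H_c^{i,j+1}$. Symmetrically, $H^{i,j}$ and $H^{i+1,j}$ are adjacent.

Let $O$ be the graph with one vertex $o$ and one loop for each of the $m+n$ labels
of $H$. The preceding construction applies to $O$ as well. For $d=n^2$,
Property~\ref{prop:middle} shows that $(s,p,t)\mapsto(s,o,t)$ is injective on the
vertices of $H^{d,d}$. It maps edges to edges with the same label. So $H^{d,d}$ is
contained in $O^{d,d}$.

Now $O$ is saturated with delay $0$. Apply Lemma~\ref{lem:transfer} $2d$ times to
pass from $O^{0,0}$ to $O^{d,d}$. The resulting saturated graph contains $H^{d,d}$.
Another $2d$ applications lead from $H^{d,d}$ to $H^{0,0}$ and give the stated
bounds.
\end{proof}

If twin cycles are present, labels no longer determine vertices and we need a
different argument. We run the subset automaton alongside the graph, and add
labels that cancel the deviation from rank one edge by edge.

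\begin{proposition}\label{prop:unamb}
Every unambiguous graph with $n$ vertices and $m$ labels is contained in a
saturated graph with at most $m(n+1)2^n$ labels.
\end{proposition}

\begin{proof}
Let $H$ have the vertex set $X$ and the label set $C$. Let $R$ consist of the zero
row and all rows of the matrices $H_w$, $w\in C^*$. These are $0$-$1$ rows, which we
also regard as subsets of $X$. The set $R$ contains all singletons and is closed
under $r\mapsto rH_c$.

The graph $K$ has the vertices of $X$ and a new vertex $[r]$ for each $r\in R$. Let
$e_y$ be the unit row of a vertex $y$. Define rows $v_r$ and columns $u_*$ and $u_p$,
for $r\in R$ and $p\in X$, as the indicator vectors of the following sets:
\[
v_r\colon\ r\cup\{[r]\},\qquad
u_*\colon\ \{\,[r]\mid r\in R\,\},\qquad
u_p\colon\ \{p\}\cup\{\,[r]\mid p\notin r\,\}.
\]
Then $v_ru_p=1$ for all $r\in R$ and $p\in X\cup\{*\}$. Call a nonnegative integer
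matrix \emph{admissible} if right multiplication by it maps
$\{\,v_r\mid r\in R\,\}$ into itself. If all labels have admissible matrices, then
(S2) holds with $v=v_\emptyset$ and $u=u_*$.

Fix any group operation $\oplus$ on $R$, with neutral element $0$. We use the
following admissible matrices.
\begin{enumerate}
\item For $c\in C$, the matrix $K_c$ consists of the edges of $H_c$ and the edges
$[r]\to[rH_c]$. It maps $v_r$ to $v_{rH_c}$. In particular, $K$ contains $H$.
\item For $c\in C$ and $j\in R$, row $[r]$ of $K_{c,j}$ is $v_{(rH_c)\oplus j}$, and
the rows indexed by $X$ are zero. It maps $v_r$ to $v_{(rH_c)\oplus j}$. Only the
matrices with $j\neq0$ become labels.
\item For every edge $p\xrightarrow{c}q$ of $H$, let
$K_{p,c,q}=u_pe_{[\{q\}]}+u_*e_q$. It maps every $v_r$ to $v_{\{q\}}$.
\item The matrices $u_pv_r$, for $p\in X\cup\{*\}$ and $r\in R$, are used with
multiplicities chosen below.
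\end{enumerate}
For fixed $c$, we have
\[
K_c=K_{c,0}+\sum_{p\xrightarrow{c}q}(u_p-u_*)e_q .
\]
Indeed, $u_p-u_*$ is $1$ at $p$, is $-1$ at each $[r]$ with $p\in r$, and is zero
elsewhere. So row $p$ of the right side is row $p$ of $H_c$, and row $[r]$ is
$v_{rH_c}-rH_c=e_{[rH_c]}$. Moreover, $(u_p-u_*)e_q+K_{p,c,q}=u_pv_{\{q\}}$ and
$\sum_{j\in R}K_{c,j}=\sum_{r\in R}u_*v_r$. Therefore
\[
K_c+\sum_{j\neq0}K_{c,j}+\sum_{p\xrightarrow{c}q}K_{p,c,q}
=\sum_{r\in R}u_*v_r+\sum_{p\xrightarrow{c}q}u_pv_{\{q\}} .
\]
When the right sides are summed over $c$, each term $u_pv_r$ occurs at most $m$
times. Add labels of the fourth kind until each occurs exactly $m$ times. Then
\[
\overline K=m\Bigl(\sum_{p\in X\cup\{*\}}u_p\Bigr)\Bigl(\sum_{r\in R}v_r\Bigr),
\]
which is positive of rank one. The number of labels is $v\overline Ku=m(n+1)|R|$.
\end{proof}

The next lemma explains the role of rank one. It allows the choice of an edge to
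be divided between its two ends, so that paths become unconstrained words.

\begin{lemma}\label{lem:table}
Let $K$ be a saturated graph with label set $A$ and vectors $v,u$, and let $H$ be a
simple graph contained in $K$. There are a set $B$ of size $|A|$ that contains the
vertices of $K$, subsets $B_L,B_R\subseteq B$ that contain the supports of $v$ and
$u$, respectively, and a function $g\colon B^2\to A$ with the following properties.
\begin{itemize}
\item[(a)] $g(x,y)=c$ for every edge $x\xrightarrow{c}y$ of $H$.
\item[(b)] For every $n\geq1$, the map $b_0\cdots b_n\mapsto y_1\cdots y_n$ with
$y_t=g(b_{t-1},b_t)$ is a bijection from $B_LB^{n-1}B_R$ onto $A^n$.
\item[(c)] If $K$ has delay $k$, then in (b) the letter $b_t$ is a fixed function of
$y_{t-k}\cdots y_{t+k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta$ be a row of $\overline K$ divided by the greatest common divisor of its
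entries. By (S1), $\overline K(x,y)=\alpha_x\beta_y$ with positive integers
$\alpha_x$. We have $\overline K^2=(\sum_x\alpha_x\beta_x)\overline K$, and
$v\overline K^nu=|A|^n$ by (S2). Hence $\sum_x\alpha_x\beta_x=|A|$. Put
\begin{gather*}
B=\{\,(x,i,j)\mid x\text{ a vertex of }K,\ 0\leq i<\beta_x,\ 0\leq j<\alpha_x\,\},\\
B_L=\{\,(x,0,j)\in B\mid v(x)\neq0\,\},\qquad
B_R=\{\,(x,i,0)\in B\mid u(x)\neq0\,\},
\end{gather*}
and identify $x$ with $(x,0,0)$. Name the edges from $x$ to $y$ bijectively by the
pairs $(j,i')$ with $0\leq j<\alpha_x$ and $0\leq i'<\beta_y$. At most one of these
edges belongs to $H$, and it gets the name $(0,0)$. Let $g((x,i,j),(y,i',j'))$ be the
label of the edge from $x$ to $y$ named $(j,i')$. This gives (a).

A word in $B_LB^{n-1}B_R$ with letters $b_t=(x_t,i_t,j_t)$ has $i_0=j_n=0$. So it is
precisely a list of the vertices $x_t$ and edge names $(j_{t-1},i_t)$ of a path from
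the support of $v$ to the support of $u$. By (S2), every word in $A^n$ labels exactly
one such path. This gives (b).

The vertex $x_t$ is the only one at which both $vK_{y_1\cdots y_t}$ and
$K_{y_{t+1}\cdots y_n}u$ are nonzero. Suppose that $K$ has delay $k$. If $t\geq k$,
the support of the first vector is the common support of the nonzero rows of
$K_{y_{t-k+1}\cdots y_t}$. If $t<k$, the window $y_{t-k+1}\cdots y_t$ shows the whole
prefix. The second vector is treated symmetrically. So $x_t$ is determined by
$y_{t-k+1}\cdots y_{t+k}$. Since the path is unique, each of its edges is determined by
its ends and its label. Finally, $b_t$ is determined by $x_t$ and the at most two edges
next to position $t$. This gives (c).
\end{proof}

\subsection{Two-Way Cellular Automata}

The pieces now combine into the main theorem.

\begin{theorem}\label{thm:ca}
Let $\delta$ be a two-way partial rule over a set $Q$ of $q$ states.
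\begin{enumerate}
\item It has a bijective completion if and only if $\Gamma_\delta$ is unambiguous.
\item It has a reversible completion if and only if $\Gamma_\delta$ is local.
\end{enumerate}
If it exists, such a completion can be computed in time $2^{q^{O(1)}}$, in the second
case with inverse radius $O(q^4)$.
\end{theorem}

\begin{proof}
We begin with necessity. Let $\delta'$ be a bijective completion. The graph
$\Gamma_{\delta'}$ is strongly connected and contains $\Gamma_\delta$. The paths of a
diamond can be prolonged by common edges so that they begin and end with a
$\dollar$-edge. Between consecutive symbols $\border$, they then spell configurations
with equal images. These configurations are equal, so the paths are equal, a
contradiction. Applied cyclically, the same argument excludes twin cycles whose label
contains $\dollar$.

Twin cycles without $\dollar$ spell two different periodic sequences of states.
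Corresponding long factors of them are configurations whose images agree except
possibly in the two outermost cells. These configurations can be chosen to differ
arbitrarily far from both ends. So $\delta'$ has no inverse radius.

For sufficiency, Proposition~\ref{prop:unamb} or~\ref{prop:local} yields a saturated
graph $K$ that contains $\Gamma_\delta$. In the local case it has a delay $k=O(q^4)$.
Fix $x\in Q$. By (S1), some label $a$ leads from the support of $v$ to $(x,\border)$,
and some label $b$ leads from $(\border,x)$ to the support of $u$. Replace $v$ by
$vK_aK_\dollar$ and $u$ by $K_\dollar K_bu$. This preserves (S2). Now $v$ is nonzero at
all vertices $(\border,y)$, and $u$ at all vertices $(y,\border)$, for $y\in Q$.

Apply Lemma~\ref{lem:table} with $H=\Gamma_\delta$. The new state set is
$Q'=B_L\times B_R$, where $y\in Q$ is identified with $((\border,y),(y,\border))$. Part
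(b) for $n=1$ shows $|Q'|=|A|=|B|$. So there are bijections $\kappa\colon A\to Q'$ and
$\pi\colon B_R\times B_L\to B$ with
\[
\kappa(y)=y\qquad\text{and}\qquad\pi((x,\border),(\border,y))=(x,y)
\qquad\text{for all }x,y\in Q.
\]
For $(l,r),(l',r')\in Q'$, put
\[
\mu(\border,(l,r))=l,\qquad\mu((l,r),(l',r'))=\pi(r,l'),\qquad\mu((l,r),\border)=r,
\]
and define
\[
\delta'(x,y,z)=\kappa\bigl(g(\mu(x,y),\mu(y,z))\bigr).
\]
For every vertex $(x,y)$ of $\Gamma_\delta$, we have $\mu(x,y)=(x,y)$. So $\delta'$
extends $\delta$ by (a).

The map that sends $x_1\cdots x_n\in(Q')^n$ to $b_0\cdots b_n$ with
$b_t=\mu(x_t,x_{t+1})$ is a bijection onto $B_LB^{n-1}B_R$. By (b), $\delta'$ is
bijective. Moreover, $x_t$ is determined by $b_{t-1}$ and $b_t$, once it is known
whether $t=1$ and whether $t=n$. In the local case, (c) therefore gives the inverse
radius $k+1$.

The graph $\Gamma_\delta$ has $O(q^2)$ vertices. So all graphs and tables in the
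construction have size $2^{q^{O(1)}}$, and every step takes time polynomial in these
sizes.
\end{proof}

The same tools apply to the infinite line. Up to a shift, a rule with a neighborhood of
$s\geq2$ consecutive cells is a function $f\colon Q^s\to Q$, acting on $Q^\Z$ by
$y_t=f(x_t,\dots,x_{t+s-1})$. Here a bijective global map always has a local inverse,
and so is called reversible, and a surjective one never identifies two configurations
that differ in only finitely many cells~\cite{hedlund}. For a partial function $f$, the
simple graph $\Gamma_f$ has the vertex set $Q^{s-1}$ and an edge labeled
$f(x_1,\dots,x_s)$ from $x_1\cdots x_{s-1}$ to $x_2\cdots x_s$ whenever this value is
defined.

\begin{theorem}\label{thm:line}
Let $s\geq2$. A partial function $f$ from $Q^s$ to $Q$ extends to a rule
$f'\colon(Q')^s\to Q'$, for some finite $Q'\supseteq Q$, that is surjective (resp.\
reversible) on $(Q')^\Z$ if and only if $\Gamma_f$ is unambiguous (resp.\ local).
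\end{theorem}

\begin{proof}
In any extension, a diamond yields two configurations that differ in finitely many
cells and have the same image. Twin cycles yield two periodic configurations with the
same image. This shows necessity.

Conversely, embed $\Gamma_f$ in a saturated graph by Proposition~\ref{prop:unamb}
or~\ref{prop:local}, apply Lemma~\ref{lem:table}, and fix a bijection
$\kappa\colon A\to B$. Let $G$ be the map on $B^\Z$ with
$G(b)_t=\kappa(g(b_t,b_{t+1}))$. By (b), every finite word has a preimage, so $G$ is
surjective by compactness. In the local case it is injective by (c), since every finite
factor of a configuration can be enclosed between letters of $B_L$ and $B_R$.

Let $W=Q^{s-1}\subseteq B$ and fix $o\in W$. Put $Q'=W\times B$, and identify $x\in Q$
with $(x^{s-1},o)$. Compose the following four maps on $(Q')^\Z$.
\begin{enumerate}
\item For $1\leq j<s$, move the $j$-th letter of every first component $j-1$ cells to
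the left.
\item In each cell, apply a permutation of $Q'$ that takes $(w,o)$ to $(o,w)$ for all
$w\in W$.
\item Apply $G$ to the second components.
\item In each cell, apply a permutation that takes $(o,\kappa(x))$ to $(x^{s-1},o)$ for
all $x\in Q$.
\end{enumerate}
The result in cell $t$ depends only on the cells $t,\dots,t+s-1$, and by (a) the
composite rule extends $f$. The third map is surjective (resp.\ bijective), and the
other three are bijective.
\end{proof}

\begin{corollary}\label{cor:radius}
For every reversible (resp.\ surjective) cellular automaton $F$ of radius $r\geq1$ on
$Q^\Z$, there is a reversible (resp.\ surjective) cellular automaton of radius one over
a finite superset of $Q$ whose $r$-th power coincides with $F$ on $Q^\Z$.
\end{corollary}

\begin{proof}
Let $f$ be the rule of $F$. We define a partial rule of radius one over
$Q\cup Q^3\cup\dots\cup Q^{2r-1}$. For $1\leq j\leq r$ and $w\in Q^{2j+1}$, it maps the
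triple of consecutive factors of length $2j-1$ of $w$ to $w$ if $j<r$, and to $f(w)$ if
$j=r$. In $r$ steps it computes $F$. In its graph, the edges for different $j$ share
neither vertices nor labels. For $j<r$, each label determines its edge. The edges for
$j=r$ form a copy of $\Gamma_f$, which is local (resp.\ unambiguous). So
Theorem~\ref{thm:line} applies.
\end{proof}

\subsection{One-Way Cellular Automata}

On bounded arrays, one-way information flow is more restrictive and completion is
easier. A one-way partial rule is \emph{cancellative} if $\delta(x,z)=\delta(x',z)$
implies $x=x'$, for all $z\in Q_\border$. In such equations both sides are meant to be
defined. Let $\equiv_0$ be the full relation on $Q$. Let $\equiv_{k+1}$ be the
equivalence generated by the pairs $(x,x')$ such that $\delta(x,z)=\delta(x',z')$ for
some states $z\equiv_kz'$. By induction, each of these equivalences refines the
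preceding one. So they are all equal from $k=|Q|$ on, and we write $\equiv$ for this
limit. Similar chains of partitions are familiar from deterministic local automata and
one-sided shift automorphisms~\cite{montalbano,bfk}.

\begin{proposition}\label{prop:oca}
A one-way partial rule has a bijective completion if and only if it is cancellative. It
has a reversible completion if and only if, in addition, $\equiv$ is equality. The
completions can be computed in exponential time.
\end{proposition}

\begin{proof}
If $\delta(x,z)=\delta(x',z)$, then the configurations $xz$ and $x'z$, or $x$ and $x'$
when $z=\border$, have equal images in every completion. Conversely, for a cancellative
rule, extend each $\delta(\cdot,z)$ to a permutation of $Q$. Then every configuration is
recovered from its image from right to left.

Let $\delta'$ be a completion with inverse radius $r$, and let $\tau_y(z)$ be the unique
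$x$ with $\delta'(x,z)=y$. Given states $y_1,\dots,y_{r+1}$ and $z$, there is a
configuration $x_1\cdots x_{r+1}z$ whose image begins with $y_1\cdots y_{r+1}$. Its
first state is $\tau_{y_1}\circ\dots\circ\tau_{y_{r+1}}(z)$, which thus does not depend
on $z$. Write $z\sim_jz'$ if all compositions of $j$ maps $\tau_y$ agree on $z$ and
$z'$. Then $\sim_{r+1}$ is the full relation, $\sim_0$ is equality, and
$z\sim_{j+1}z'$ implies $\tau_y(z)\sim_j\tau_y(z')$. By induction, $x\equiv_kx'$ implies
$x\sim_{r+1-k}x'$ for $k\leq r+1$. So $\equiv$ is equality.

Conversely, let $\delta$ be cancellative and let $\equiv$ be equality. Identify $Q$ with
$\{0,\dots,q-1\}$ under addition modulo $q$. Let $[a]_k$ be the least state
$\equiv_k$-equivalent to $a$. Thus $[a]_0=0$ and $[a]_q=a$. By the definition of
$\equiv_k$, there are functions $\gamma_k\colon Q^2\to Q$ with
$\gamma_k(\delta(a,b),[b]_{k-1})=[a]_k$ whenever $a,b\in Q$ and $\delta(a,b)$ is defined.

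Put $Q'=Q^{q+1}$ and identify $a$ with $(0,[a]_1,\dots,[a]_q)$. A cell in state
$(e,x_1,\dots,x_q)$ with right neighbor $(e',z_1,\dots,z_q)$ computes
\[
c=e+\delta(x_q,z_q),\qquad y_k=x_k-\gamma_k(c,z_{k-1})\quad(1\leq k\leq q),
\]
where $z_0=0$ and undefined values of $\delta$ count as $0$. It enters
$\kappa(c,y_1,\dots,y_q)$, where $\kappa$ is a permutation of $Q'$ that takes each
$(a,0,\dots,0)$ to the state identified with $a$. At the boundary, extend
$\delta(\cdot,\border)$ to a permutation of $Q'$. This is a completion of $\delta$. By
induction on $k$, the component $x_k$ of cell $t$ is determined by the positions
$t,\dots,t+k$ of the image. Then $e$ is determined by the positions $t,\dots,t+q+1$. So
the completion is reversible.
\end{proof}

\section{Reversible Interval Inference Problems}\label{sec:inference}

We now add intervals to the input. There are four versions of the problem, according to
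the type of automaton and the notion of invertibility.

\begin{problem}{Reversible (resp.\ Bijective) $\ca$ (resp.\ $\oca$) Interval Inference Problem.}
Given a finite set $\rho$ of state intervals and a partial rule $\delta_0$, does some
reversible (resp.\ bijective) $\ca$ (resp.\ $\oca$), over any finite state set, extend
$\delta_0$ and satisfy all intervals of $\rho$?
\end{problem}

The algorithm of~\cite{kmrw} identifies unobserved states when determinism forces them
to be equal. We also identify them when invertibility does. The completion theorems
guarantee that nothing else can go wrong.

\begin{theorem}\label{thm:inference}
With distances in unary, all four problems are $\PP$-complete, even if $\delta_0$ is
empty. For a positive instance, one can compute in polynomial time a partial rule that
contains $\delta_0$, realizes all intervals, and has a completion of the required kind.
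Such a completion can be computed in exponential time.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of states in the input. For each interval $(w,w',i)$, write down
a space-time diagram with $i+1$ rows. The first row is $w$, the last is $w'$, and every
position in between holds a new symbol of its own. Let $T$ be the set of the transitions
that occur in these diagrams or in $\delta_0$. Repeat the following steps.
\begin{enumerate}
\item If two transitions in $T$ have the same arguments and different values, select
these values and go to step~3.
\item Otherwise $T$ is a partial rule over the current symbols. If it satisfies the
relevant criterion of Theorem~\ref{thm:ca} or Proposition~\ref{prop:oca}, accept. If not,
select two different symbols as follows. For $\ca$, take a diamond or twin cycles that
violate the criterion, and select the letters at a position where the two spelled words
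differ. Neither letter is $\border$. For $\oca$, select states $x\neq x'$ that violate
cancellativity or, in the reversible case, satisfy $x\equiv x'$.
\item If both selected symbols belong to $\Sigma$, reject. Otherwise replace one that is
not in $\Sigma$ by the other, throughout $T$ and the diagrams.
\end{enumerate}
Symbols of $\Sigma$ are never replaced. So, if the algorithm accepts, $T$ contains
$\delta_0$ and produces the diagrams, and its completion is a solution.

Conversely, let $M$ be a solution. We claim that at all times there is a map $h$ from the
current symbols to the states of $M$ that fixes $\Sigma$ and takes $T$ to transitions of
$M$. We let $h$ fix $\border$ and $\dollar$ as well. Initially, $h$ is read off from the
computations of $M$. It suffices to show that $h$ agrees on the two selected symbols. Then
the algorithm does not reject, and the claim survives the replacement.

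In step~1, this holds because $M$ is deterministic. For step~2, note that $M$ is a
completion of its own rule and so satisfies the criterion. For $\ca$, the map $h$ takes
the two paths to equally labeled paths in the de Bruijn graph of $M$ that again have the
same ends, or again are closed. These paths coincide, and so do the words they spell. For
$\oca$, either we use that $M$ is cancellative, or we use that $h$ preserves every
relation $\equiv_k$, by induction on $k$. This proves correctness.

Each round removes a symbol, so there are polynomially many rounds. The conditions for
$\oca$ can be checked directly from their definitions. For $\ca$, we use the usual pair
graph~\cite{sutner}, whose vertices are the pairs of vertices of $\Gamma_T$ and whose edges
are the pairs of equally labeled edges. Since $\Gamma_T$ is simple, a diamond is a path
from the diagonal to the diagonal through a pair outside it. Twin cycles are a closed path
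through a pair outside the diagonal. Both are found by graph search. Hence the problems are
in $\PP$.

\medskip
For hardness we reduce, as in~\cite{kmrw}, from the Monotone Circuit Value Problem, which
is $\PP$-complete~\cite{goldschlager}. The evaluation now has to be reversible, so we erase
intermediate results by Bennett's method~\cite{bennett}. Let the gates be $1,\dots,n$ in
topological order, with output gate $n$. Number $n$ cells from right to left, and give each
three bits $b_0,b_1,b_2$, initially zero. An \emph{instruction} addresses one cell. It adds
to one of its bits, modulo two, a function of its other bits and the bits of its right
neighbor.

The \emph{routine} for a constant gate $k$ adds the constant to $b_0$ in cell $k$. For a
gate $k$ with inputs $i_1,i_2$, the routine first copies the inputs. For $s=1,2$, it adds
$b_0$ to $b_s$ in cell $i_s$, and then adds the right neighbor's $b_s$ to $b_s$ in the cells
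$i_s+1,\dots,k$ in turn. Next it adds $b_1\wedge b_2$ or $b_1\vee b_2$ to $b_0$ in cell $k$.
Finally it repeats the copying instructions in reverse order, which clears all bits $b_1$
and $b_2$. The program consists of the routines for $1,\dots,n$, followed by those for
$n-1,\dots,1$. At its end, $b_0$ in cell $n$ is the value of the circuit and all other bits
are zero. Number its instructions $0,\dots,\ell-1$, where $\ell=O(n^2)$.

Let $M$ be the $\oca$ with the states $(t,k,b_0,b_1,b_2)$, where $0\leq t<\ell$ is a clock and
$1\leq k\leq n$ is an index. A cell executes instruction $t$ if it addresses cell $k$, and in
any case increments $t$ modulo $\ell$. It reads the bits of its neighbor as zero unless that
neighbor has index $k-1$. For a fixed neighbor, this update is a permutation. Indices never
change, so chains of dependent cells have length at most $n$ and are visible in the image.
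Hence $M$ is reversible, also when regarded as a $\ca$.

Let $\rho$ contain $(w,\Delta(w),1)$ for all configurations $w$ of $M$ of length at most three.
Add one interval of distance $\ell$. Its source has the indices $n,\dots,1$ and all clocks and
bits zero. Its target differs from the source only by $b_0=1$ in the leftmost cell. The set
$\rho$ is computable in logarithmic space. The intervals of length at most three force every
compatible $\ca$ or $\oca$ to act like $M$ on the states of $M$. So $M$ is a solution if the
circuit is true, and there is no compatible automaton if it is false.
\end{proof}

\begin{example}
Consider the intervals $(aaa,bcb,1)$ and $(ddd,ece,1)$ for $\ca$. Their sources differ and so
do their targets. Yet no reversible $\ca$ is compatible with them, since the loops at $(a,a)$
and $(d,d)$ are both labeled $c$. On the other hand, equally labeled paths can separate only
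along $\dollar$-edges. They then reach different vertices $(\border,z)$, which have no outgoing
label in common. So there is no diamond, and a compatible bijective $\ca$ exists.

Now change both distances to two. The algorithm inserts the rows $123$ and $456$ of new symbols.
There is no diamond, for the same reason as before. A closed path either repeats one of the
loops, which now have the different labels $2$ and $5$, or it visits a vertex $(\border,z)$.
That vertex is identified by the label following $\dollar$. So twin cycles would meet and form a
diamond. Hence the graph is local, and a compatible reversible $\ca$ exists.
\hfill$\blacksquare$
\end{example}

\subsection{The Size of the Inferred Automata}

Theorem~\ref{thm:inference} produces a total table only in exponential time. For $\ca$,
polynomial time is impossible. The reason is that a bijective automaton also has to supply
preimages for the words that the given transitions do not produce.

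A nondeterministic finite automaton is unambiguous if each word has at most one accepting run.
We use the following result of G\"o\"os, Kiefer, and Yuan~\cite[Theorem~1 and its proof]{gky}.
For infinitely many $N$, there is a finite language $L\subseteq\{0,1\}^+$ that is accepted by an
unambiguous finite automaton with at most $N$ states, while every nondeterministic finite
automaton for $\{0,1\}^*\setminus L$ has $N^{\tilde\Omega(\log N)}$ states. Here $\tilde\Omega$
hides factors polynomial in $\log\log N$.

\begin{theorem}\label{thm:size}
For infinitely many $N$, there is a set $\rho$ of state intervals of total size $N^{O(1)}$, with
all distances one, such that some reversible $\ca$ is compatible with $\rho$, but every compatible
bijective $\ca$ has $N^{\tilde\Omega(\log N)}$ states.
\end{theorem}

\begin{proof}
Take the unambiguous automaton for $L$ and delete all states that lie on no accepting run. As $L$
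is finite, the result is acyclic. Let $E$ be its set of transitions and put $Q=E\cup\{0,1\}$. For
$e\in E$, define $\delta(e',e,e'')$ to be the letter read by $e$ provided that
\begin{itemize}
\item $e'\in E$ ends where $e$ begins, or $e'=\border$ and $e$ begins in an initial state, and
\item $e''\in E$ begins where $e$ ends, or $e''=\border$ and $e$ ends in an accepting state.
\end{itemize}
Each of these triples occurs in $\border r\border$ for some accepting run $r\in E^+$, and $|r|<N$.
For each triple choose such a run $r$, and put $(r,w,1)$ into $\rho$, where $w$ is the word read by
$r$. Then $\rho$ has size $N^{O(1)}$, and a $\ca$ is compatible with $\rho$ exactly if it extends
$\delta$.

We show that $\Gamma_\delta$ is local. Take the two words spelled by a diamond, omit their common
first and last letters, and cut them at the symbols $\border$. Corresponding pieces are runs on the
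same word. They begin with the same transition or both begin in initial states. They end with the
same transition or both end in accepting states. So they can be prolonged to accepting runs on a
common word, and are therefore equal, a contradiction. Twin cycles must contain $\dollar$, by
acyclicity. They split into accepting runs and are excluded in the same way. By
Theorem~\ref{thm:ca}, a compatible reversible $\ca$ exists.

Now let $\delta'$ be any bijective completion, with $k$ states. Each $w\in\{0,1\}^+$ has exactly one
preimage. So it labels exactly one path of $\Gamma_{\delta'}$ from a vertex $(\border,x)$ to a
vertex $(y,\border)$. We have $w\in L$ if and only if this preimage is an accepting run, that is, if
and only if the path lies in $\Gamma_\delta$. A nondeterministic finite automaton can guess the path
and record in one bit whether it has used an edge outside $\Gamma_\delta$. With one more state for
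the empty word, it accepts $\{0,1\}^*\setminus L$ with $O(k^2)$ states. Hence
$k\geq N^{\tilde\Omega(\log N)}$.
\end{proof}

\section{Concluding Remarks}

The completion theorems keep the forward neighborhood, but only bound the inverse radius by a
polynomial in the number of given states. In language recognition, one often requires the inverse to
be a nearest-neighbor rule, though only on configurations that occur in computations~\cite{km}. We
have not settled completion or inference when reversibility on all configurations is combined with a
prescribed inverse radius. The number of states needed for a completion is also open, between the
quasipolynomial lower bound of Theorem~\ref{thm:size} and the exponential upper bound of
Theorem~\ref{thm:ca}.

A decidable criterion is special to dimension one. A total rule on $\Z^2$ has a reversible completion
exactly if it is reversible itself, and this is undecidable by Kari's theorem~\cite{kari}. The
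structural question remains meaningful there. Is every injective local map from $A^{\Z^2}$ to
$C^{\Z^2}$, for finite alphabets $A$ and $C$, the restriction of a reversible cellular automaton with
the same neighborhood?

\end{document}
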